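# On the Stationary Ergodic Errors That Make Demand Charge Reduction Certainty Equivalent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Qin and Rajagopal showed that, under i.i.d. forecast errors, a lossless battery minimizes the expected demand charge by flattening the forecast and ignoring all observations. We ask which dependent errors have this property for every horizon and forecast, and answer the question for stationary ergodic integrable errors whose differences have no atoms. For a battery with energy limits only, the exact condition is that the order of two consecutive errors be a fair coin flip, given their maximum and all other errors. Such processes need not be exchangeable, but we prove that they agree with a mixture of i.i.d. sequences on all valley-shaped thresholds, and we determine exactly which mixtures occur. As a consequence, certainty equivalence can hold with Gaussian marginals and lag-one correlation arbitrarily close to one. It forces i.i.d. errors if two consecutive errors have a real-analytic copula, or if it is required of all batteries with a given power limit. Under additional support and tail conditions, the same criterion decides whether feedback is ever useful.**

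## I. Introduction

A demand charge bills a customer for the highest load in a billing period. A battery can reduce this peak, but it must act on an imperfect forecast, and forecast errors tend to persist. The operator therefore has to decide whether the dependence is worth modeling and reacting to.

Jin and Xu [2] approach storage control under a demand charge by stochastic dynamic programming. Jones and Peet [3] use state augmentation and solve the problem numerically with a Gauss–Markov model of solar generation. For deterministic demand, a single flattest schedule minimizes every symmetric convex cost of the load; see Veinott [4] and Schoot Uiterkamp, Gerards and Hurink [5]. Yu, Qin and Rajagopal [1] found that flattening the forecast remains optimal among all feedback policies when the errors are i.i.d.

This paper asks the converse question, which we have not found in the literature: *what does certainty equivalence say about the errors?* We keep the model of [1] and allow stationary ergodic errors, as specified in Assumption 1. The contributions are as follows.

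(i) We give a necessary and sufficient condition, called fairness, for the flattest schedule to be optimal for every horizon and forecast (Theorem 1). With full support, an exponential moment and asymptotically independent upper tails, fairness is necessary even for an optimal open-loop schedule always to exist (Theorem 2).

(ii) We prove a de Finetti-type representation for fair errors (Theorem 3), and show that every mixing law it allows does occur (Theorem 6). This yields strongly correlated errors for which feedback is worthless.

(iii) We show that independence is necessary if the copula of two consecutive errors is analytic (Theorem 4), or if batteries have a power limit (Theorem 5).

The closest work is [1]. The sufficiency half of Theorem 1 also uses an idea from discrete choice: alternatives with higher means are chosen more often when errors are i.i.d. [6] or exchangeable [7], [8]. Exchangeability adds nothing in our setting, since an ergodic exchangeable sequence is i.i.d. Related probabilistic work studies the location of the maximum of a stationary process [9] and de Finetti-type theorems based on records [10].

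### A. Organization

Section II states the model. Section III proves the criterion, the representation and their consequences. Section IV constructs dependent certainty equivalent errors, Section V gives examples, and Section VI concludes.

### B. Notation

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\epsilon_{i:j}=(\epsilon_i,\dots,\epsilon_j)$. Inequalities between vectors are coordinatewise. For $J\subset\mathbb Z$, let $\mathcal O_J=\sigma(\epsilon_r:r\notin J)$. A distribution function is identified with its probability measure.

## II. Problem Formulation

The demand in period $t\in\{1,\dots,T\}$ is $\widehat d_t+\epsilon_t$, where the forecast $\widehat d\in\mathbb R^T$ is known.

**Assumption 1.** The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is stationary, ergodic and integrable, and $\epsilon_s-\epsilon_t$ has no atoms for $s\ne t$.

This assumption holds throughout. The marginal distribution function $F$ is then continuous, since an atom would recur and produce ties.

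The state of charge satisfies $0\le b_t\le B$, where $B>0$. The end states $b_1$ and $b_{T+1}$ are prescribed, so a flat energy charge does not depend on the control. Put
$$u_t=b_{t+1}-b_t,\qquad x_t=\widehat d_t+u_t ,$$
and call $x$ the planned load. A *policy* chooses $b_{t+1}$ as a measurable function of $\epsilon_{1:t-1}$. A *schedule* is a policy that ignores the errors. The cost is
$$Z(b)=\mathbb E\max_{1\le t\le T}(x_t+\epsilon_t).$$

The *flattest schedule* is the unique minimizer of $\sum_t x_t^2$. By the first-order conditions, it is characterized by
$$x_t<x_{t+1}\Rightarrow b_{t+1}=B,\qquad x_t>x_{t+1}\Rightarrow b_{t+1}=0\qquad(1\le t<T).\tag{1}$$
It minimizes $\sum_t f(x_t)$ for every convex $f$, also when the bounds $|u_t|\le\bar u$ are added [5, Corollary 1]. By majorization it therefore minimizes every symmetric convex function of $x$, including the deterministic peak. It is the only schedule that the two-period modifications of [1] cannot flatten further.

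**Definition 1.** Fix the capacity and the end states. The errors are *certainty equivalent* (CE) if the flattest schedule is optimal among all policies for every $T$ and $\widehat d$.

## III. The Structure of Certainty Equivalent Errors

### A. An Exact Criterion

For $x\in\mathbb R^T$, let $I=I(x)$ be the a.s. unique period that maximizes $x_t+\epsilon_t$. Put
$$p_t(x)=\mathbb P(I=t),\qquad \Delta_t=1\{I=t\}-1\{I=t+1\}.$$

**Lemma 1.** *Let $b$ be a schedule with planned load $x$. Every policy $b'$ satisfies*
$$Z(b')-Z(b)\ge\sum_{t=1}^{T-1}\mathbb E\big[(b'_{t+1}-b_{t+1})\Delta_t\big].\tag{2}$$
*Suppose $t<T$ and $0<b_{t+1}<B$. If $b$ is optimal among schedules, then $\mathbb E\Delta_t=0$. If it is optimal among policies, then $\mathbb E[\Delta_t\mid\epsilon_{1:t-1}]=0$.*

*Proof.* The peak under $b'$ is at least $x'_I+\epsilon_I$, and summation by parts gives (2). Next, add $\eta1_A$ to $b_{t+1}$, where $A\in\sigma(\epsilon_{1:t-1})$. By dominated convergence, the cost has derivative $\mathbb E[1_A\Delta_t]$ at $\eta=0$. Optimality makes it vanish. For schedules, take $A$ to be the whole space. □

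**Definition 2.** A pair of periods $\{s,t\}$ is *fair* if
$$\mathbb P\big(\epsilon_s>\epsilon_t\ \big|\ \epsilon_s\vee\epsilon_t,\ \mathcal O_{\{s,t\}}\big)=\tfrac12\quad\text{a.s.}$$
The errors are *fair* if every pair $\{t,t+1\}$ is fair.

Conditioning on the smaller error as well would give exchangeability.

**Lemma 2.** *Fix $k\ge1$. Suppose that $p_s(x)=p_{s+k}(x)$ for all $T$, all $1\le s\le T-k$, and all $x$ with $x_s=x_{s+k}=0$. Then every pair $\{s,s+k\}$ is fair.*

*Proof.* Let $S=\operatorname{sgn}(\epsilon_s-\epsilon_{s+k})$ and $m=\epsilon_s\vee\epsilon_{s+k}$. The hypothesis says that
$$\mathbb E\Big[S\prod_{r\ne s,s+k}1\{\epsilon_r-m\le -x_r\}\Big]=0 .$$
By stationarity, the product may run over any finite interval containing the pair. Hence $S$ has conditional mean zero given all the differences $\epsilon_r-m$ with $r\ne s,s+k$. By the ergodic theorem, their averages converge to $\mathbb E\epsilon_1-m$. They therefore determine $m$ and each $\epsilon_r$ outside the pair. □

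**Theorem 1 (Criterion).** *Under Assumption 1, the following are equivalent:*

*(a) the errors are CE;*

*(b) the flattest schedule is optimal among schedules for every $T$ and $\widehat d$;*

*(c) the errors are fair.*

*Proof.* Clearly (a) implies (b).

Assume (b), and take any $x$ with $x_t=x_{t+1}$. For $1\le s<T$, set $b_{s+1}=B$, $0$ or $B/2$ according as $x_s$ is less than, greater than or equal to $x_{s+1}$. By (1), this is the flattest schedule for $\widehat d=x-u$. Lemma 1 gives $p_t(x)=p_{t+1}(x)$, and Lemma 2 gives (c).

Assume (c), and let $x$ be the flattest planned load. Suppose $x_t\ge x_{t+1}$, and define
$$E=\Big\{x_t+(\epsilon_t\vee\epsilon_{t+1})>\max_{r\ne t,t+1}(x_r+\epsilon_r)\Big\}.$$
Up to null sets,
$$\{I=t\}\supseteq E\cap\{\epsilon_t>\epsilon_{t+1}\},\qquad \{I=t+1\}\subseteq E\cap\{\epsilon_t<\epsilon_{t+1}\}.$$
Fairness gives $\mathbb E[\Delta_t\mid\epsilon_{1:t-1}]\ge0$. Symmetrically, this conditional mean is nonpositive if $x_t\le x_{t+1}$. By (1), every term of (2) is nonnegative, which proves (a). □

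In particular, CE does not depend on the capacity or the end states.

### B. On the Optimality of Non-Adaptive Control

Unfair errors might still admit an optimal schedule other than the flattest one. The next result excludes this for a broad class of errors.

**Theorem 2 (Non-Adaptive Control).** *In addition to Assumption 1, suppose that*

*(i) $\epsilon_{1:n}$ has full support in $\mathbb R^n$ for each $n$;*

*(ii) $\mathbb E e^{\lambda\epsilon_1}<\infty$ for some $\lambda>0$;*

*(iii) $\mathbb P(\epsilon_r>z-c\mid\epsilon_0>z)\to0$ as $z\to\infty$, for all $r\ne0$ and $c\in\mathbb R$.*

*Then every horizon and forecast admit a schedule that is optimal among policies if and only if the errors are fair.*

*Proof.* Sufficiency is Theorem 1. For necessity, call $x$ *tied at $t$* if $p_t(x)=p_{t+1}(x)$.

*Step 1: a tie persists after conditioning.* Let $x$ be tied at $t$. Set $b_{s+1}=B$, $0$ or $B/2$ according as $p_s(x)$ is less than, greater than or equal to $p_{s+1}(x)$, and put $\widehat d=x-u$. By (2), this schedule is optimal among schedules, and hence among policies by hypothesis. Lemma 1 gives
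$$\mathbb E[\Delta_t\mid\epsilon_{1:t-1}]=0.\tag{3}$$

*Step 2: a tie persists above every level.* Fix $x$ tied at $t$. Put $X_s=x_s+\epsilon_s$, $R=\max_{s\ne t,t+1}X_s$, and
$$D(\delta;z,z')=1\{X_t>(X_{t+1}+\delta)\vee R\vee z\}-1\{X_{t+1}+\delta>X_t\vee R\vee z'\}.$$
This is nonincreasing in $\delta$ and $z$, and nondecreasing in $z'$. Fix $z\in\mathbb R$ and $\eta>0$. By (i), there is $\gamma>0$ with
$$\mathbb ED(-\eta;-\infty,-\infty)>\gamma,\qquad \mathbb ED(\eta;-\infty,-\infty)<-\gamma .$$
Choose $c$ so negative that $\mathbb P(c+\epsilon_{-N}\ge X_t)<\gamma$ for all $N\ge1$. This is possible because the errors have a common marginal.

Extend the horizon to start at $-N$, as stationarity permits. Plan the load $c$ in period $-N$ and the load $-K$ in periods $-N+1,\dots,0$. Let $W_K$ be the peak over the added periods. Almost surely, $W_K=c+\epsilon_{-N}$ for all large $K$.

The variables $D(\delta;W_K,W_K)$ and $D(\delta;-\infty,-\infty)$ differ by at most $1\{W_K\ge X_t\}$. For large $K$, continuity therefore gives $\delta_K\in(-\eta,\eta)$ with $\mathbb ED(\delta_K;W_K,W_K)=0$. The extended load, with $\delta_K$ added in period $t+1$, is tied at $t$.

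Apply (3) to this load on the event $A_N=\{z<c+\epsilon_{-N}<z+\eta\}$. Using monotonicity and letting $K\to\infty$, we obtain
$$\mathbb E[1_{A_N}D(\eta;z+\eta,z)]\le0\le\mathbb E[1_{A_N}D(-\eta;z,z+\eta)].$$
Average over $N$. The averages of $1_{A_N}$ converge to a positive constant, so the indicators can be dropped. Letting $\eta\downarrow0$ yields
$$\mathbb P(I=t,\ X_t>z)=\mathbb P(I=t+1,\ X_{t+1}>z).\tag{4}$$

*Step 3: tied loads are equal.* By (iii) and (4),
$$1-F(z-x_t)\sim1-F(z-x_{t+1})\qquad(z\to\infty).$$
If $a=|x_t-x_{t+1}|>0$, then $1-F(na)=e^{-o(n)}$, contradicting (ii). Thus a tie at $t$ forces $x_t=x_{t+1}$.

Whatever the other coordinates are, some value of $x_{t+1}$ produces a tie, by the intermediate value theorem. That value must be $x_t$. Lemma 2 now gives fairness. □

The weak certainty equivalence of [1] says that some minimizer of the deterministic peak is an optimal policy. It follows from CE and implies that an optimal schedule exists. Under (i)–(iii), it too holds for all horizons and forecasts exactly when the errors are fair.

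### C. A Representation of Fair Errors

In this subsection the errors are fair. Note that fairness is preserved by time reversal.

**Lemma 3.** *For a finite interval $J$, the location $L_J$ of $M_J=\max_{t\in J}\epsilon_t$ is uniform on $J$, conditionally on $M_J$ and $\mathcal O_J$.*

*Proof.* For $t,t+1\in J$,
$$1\{L_J=t\}-1\{L_J=t+1\}=\operatorname{sgn}(\epsilon_t-\epsilon_{t+1})\,1\{\epsilon_t\vee\epsilon_{t+1}=M_J\}.$$
The last indicator, $M_J$ and $\mathcal O_J$ are all determined by the conditioning in Definition 2. □

The next lemma shows that increasing thresholds cannot distinguish a block of errors from one that is conditioned to increase and then shuffled.

**Lemma 4.** *Let $J=\{1,\dots,j\}$, and let $w_1\le\dots\le w_j\le\infty$ be $\mathcal O_J$-measurable. Then*
$$\mathbb P(\epsilon_{1:j}\le w\mid\mathcal O_J)=\sum_{\sigma}\mathbb P\big(\epsilon_1<\dots<\epsilon_j,\ \epsilon_l\le w_{\sigma(l)}\ \forall l\ \big|\ \mathcal O_J\big),$$
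*where $\sigma$ runs over the permutations of $J$.*

*Proof.* We use induction, the case $j=1$ being trivial. Split the event on the left according to $L_J=k$, and let $J'=\{k,\dots,j\}$. Since $w$ is nondecreasing, the $k$th part is
$$\{L_{J'}=k\}\cap\{M_{J'}\le w_k,\ \ \epsilon_l\le w_l\wedge M_{J'}\text{ for }l<k\}.$$
By Lemma 3, we may replace $L_{J'}=k$ by $L_{J'}=j$ without changing the conditional probability. The event becomes
$$\{\epsilon_j\le w_k\}\cap\{\epsilon_{1:j-1}\le w^{(k)}\wedge\epsilon_j\},$$
where $w^{(k)}$ is $w$ with its $k$th entry deleted. The new thresholds are nondecreasing and $\mathcal O_{\{1,\dots,j-1\}}$-measurable. The induction hypothesis gives exactly the terms with $\sigma(j)=k$. Sum over $k$. □

**Lemma 5.** *For each $n\ge0$ there are random distribution functions $\Theta^-,\Theta^+$ and a random vector $e\in\mathbb R^n$, under a law $\mathbb P_n$, such that*
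$$\mathbb E\Big[g(\epsilon_{1:n})\prod_{a=1}^i1\{\epsilon_{1-a}\le v_a\}\prod_{c=1}^j1\{\epsilon_{n+c}\le w_c\}\Big]=\mathbb E_n\Big[g(e)\prod_{a=1}^i\Theta^-(v_a)\prod_{c=1}^j\Theta^+(w_c)\Big]\tag{5}$$
*for all $i,j\ge0$, bounded measurable $g$, and nondecreasing $v$ and $w$. Moreover, with $\max\emptyset=-\infty$,*
$$\Theta^-(y)=\Theta^+(y)\quad\text{for all }y\ge\max_k e_k,\quad\mathbb P_n\text{-a.s.}\tag{6}$$

*Proof.* Restrict the joint law of the three blocks to the event
$$\{\epsilon_0<\epsilon_{-1}<\dots<\epsilon_{1-i}\}\cap\{\epsilon_{n+1}<\dots<\epsilon_{n+j}\}.$$
Sum its images under the $i!\,j!$ permutations within the two outer blocks. Call the resulting measure $Q_{ij}$, with coordinates $(\xi_{1:i},e,\zeta_{1:j})$. By Lemma 4 and its time reversal, the left side of (5) equals
$$\int g(e)\,1\{\xi_{1:i}\le v,\ \zeta_{1:j}\le w\}\,dQ_{ij}.$$

Taking all thresholds infinite shows that $Q_{ij}$ is a probability measure. Taking $v_i=\infty$ or $w_j=\infty$ shows that these measures are consistent, because sorted thresholds determine a symmetric measure. They therefore extend to a law of $(\xi,e,\zeta)$ that is invariant under separate finite permutations of the infinite sequences $\xi$ and $\zeta$.

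By de Finetti's theorem, the empirical distribution functions of an infinite exchangeable sequence converge uniformly a.s. [11]. Let $\Theta^-$ and $\Theta^+$ be the two limits. Averaging the last integral over all choices of distinct indices among the first $N$, and letting $N\to\infty$, gives (5).

For nonnegative integers $a,c$ with $a+c=2$, equation (5) and stationarity give
$$\mathbb E_n\big[1\{\max_k e_k\le y\}\,\Theta^-(y)^a\,\Theta^+(y)^c\big]=\mathbb P(\epsilon_1\le y,\dots,\epsilon_{n+2}\le y).$$
The right side is the same in all three cases. Hence
$$\mathbb E_n\big[1\{\max_k e_k\le y\}\,(\Theta^-(y)-\Theta^+(y))^2\big]=0 .$$
Apply this for rational $y$ and use right continuity to obtain (6). □

One can read $\Theta^-$ and $\Theta^+$ as the regimes before and after a block. Equation (6) says that the block can change the regime only below its own largest error.

On the space of distribution functions $\theta$, let $\mathcal G_w=\sigma(\theta(y):y\ge w)$.

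**Definition 3.** Let $\Theta$ be a random distribution function, and put $F=\mathbb E\Theta$ and $y^*=\sup\{y:F(y)<1\}$. We call $\Theta$ *admissible* if

(a) $\Theta$ is a.s. continuous and $F$ has a finite first moment;

(b) $\Theta(y)<1$ a.s. for every $y<y^*$;

(c) $\mathbb P(\Theta\in A)\in\{0,1\}$ for every $A\in\bigcap_{w<y^*}\mathcal G_w$.

By reverse martingale convergence, (c) implies that a bounded function of $\Theta$ is a.s. constant if it has a $\mathcal G_w$-measurable version for every $w<y^*$.

Call $y\in\mathbb R^n$ *valley-shaped* if $y_1\ge\dots\ge y_k\le\dots\le y_n$ for some $k$. Monotone vectors are included.

**Theorem 3 (Representation).** *For fair errors satisfying Assumption 1, there is a random distribution function $\Theta$, unique in law, such that*
$$\mathbb P(\epsilon_{1:n}\le y)=\mathbb E\prod_{k=1}^n\Theta(y_k)\quad\text{for all $n$ and all valley-shaped }y.\tag{7}$$
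*This $\Theta$ is admissible. It is deterministic if and only if the errors are i.i.d.*

*Proof.* Lemma 5 with $n=0$ gives $\Theta^-=\Theta^+=:\Theta$ and (7). Nondecreasing vectors $y$ determine all mixed moments of $\Theta$, which proves uniqueness. For the same reason, $\Theta^-$ and $\Theta^+$ each have the law of $\Theta$ under every $\mathbb P_n$.

Every pair is valley-shaped, so $(\epsilon_1,\epsilon_2)$ has law $\mathbb E[\Theta\otimes\Theta]$. Since there are no ties, (a) holds. For $y<y^*$, ergodicity gives $\mathbb E\Theta(y)^n=\mathbb P(\max_{1\le k\le n}\epsilon_k\le y)\to0$, which proves (b).

For (c), let $\phi$ be the indicator of a set in $\bigcap_{w<y^*}\mathcal G_w$. Since $\max_k e_k<y^*$ a.s., (6) gives $\phi(\Theta^-)=\phi(\Theta^+)$. Define
$$\nu_n(C)=\mathbb E_n[1_C(e)\phi(\Theta^-)]=\mathbb E_n[1_C(e)\phi(\Theta^+)].$$
By (5) with $j=0$, the law of $(\Theta^-,e_{1:n})$ is the same under $\mathbb P_{n+1}$ and $\mathbb P_n$. Thus $\nu_{n+1}(C\times\mathbb R)=\nu_n(C)$. Using $\Theta^+$ and $i=0$ gives $\nu_{n+1}(\mathbb R\times C)=\nu_n(C)$.

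The $\nu_n$ therefore define a shift-invariant measure dominated by the law of the errors. By ergodicity, it is $\kappa=\mathbb E\phi(\Theta)$ times that law.

Now let $y_1\le\dots\le y_n<y^*$. By (5) and (7),
$$\mathbb E_n[1\{e\le y\}\psi(\Theta^+)]=\mathbb E\Big[\psi(\Theta)\prod_k\Theta(y_k)\Big]$$
whenever $\psi$ is a monomial in the values $\theta(w)$ with $w\ge y_n$. The monotone class theorem extends this to all bounded $\mathcal G_{y_n}$-measurable $\psi$. Taking $\psi=\phi$ gives
$$\mathbb E\Big[(\phi(\Theta)-\kappa)\prod_k\Theta(y_k)\Big]=0 .$$
These products and the constants span a dense subspace of $L^2(\sigma(\Theta))$. Hence $\phi(\Theta)=\kappa$ a.s., proving (c).

Finally, if $\Theta=F$ a.s., then (5) with $i=0$ and $j=1$ makes $\epsilon_{n+1}$ independent of $\epsilon_{1:n}$ for every $n$. The converse follows from uniqueness. □

### D. When Independence Is Necessary

The representation often allows CE to be ruled out from two consecutive errors alone.

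**Theorem 4 (Two Periods).** *Let the errors satisfy Assumption 1 and be CE.*

*(a) For every $g\in L^2(F)$,*
$$\operatorname{Var}\,\mathbb E[g(\epsilon_1)\mid\epsilon_0,\epsilon_{-1},\dots]\le\operatorname{Cov}(g(\epsilon_0),g(\epsilon_1)).$$
*In particular, negative lag-one correlation is impossible.*

*(b) If the copula of $(\epsilon_0,\epsilon_1)$ is real-analytic on $(0,1)^2$, then the errors are i.i.d.*

*Proof.* (a) By (7), the covariance equals $\operatorname{Var}\int g\,d\Theta$. By (5), the variable $\mathbb E[g(\epsilon_{n+1})\mid\epsilon_{1:n}]$ has the law of $\mathbb E_n[\int g\,d\Theta^+\mid e]$, whose variance is no larger. Use stationarity and let $n\to\infty$.

(b) Put $H(a)=\Theta(F^{-1}(a))$ for $0<a<1$. By (7), the copula is $C(a,a')=\mathbb E[H(a)H(a')]$. A process with a smooth second-moment kernel is smooth in $L^2$, and
$$\|H^{(k)}(a)\|_2^2=\partial_1^k\partial_2^kC(a,a)$$
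by Loève's criterion [12]. Analyticity bounds the right side, locally uniformly, by $K(k!)^2\rho^{-2k}$ for some $K,\rho>0$. Hence $a\mapsto\mathbb E[YH(a)]$ is real-analytic for each $Y\in L^2$.

Fix $w<y^*$, and let $Y$ be orthogonal to all square-integrable $\mathcal G_w$-measurable functions of $\Theta$. Then $\mathbb E[YH(a)]$ vanishes on $(F(w),1)$, and so on all of $(0,1)$. Each $H(a)$ thus has a $\mathcal G_w$-measurable version for every $w<y^*$.

Admissibility now gives $H(a)=a$ a.s. By monotonicity $\Theta=F$ a.s., and Theorem 3 applies. □

Part (b) covers the nondegenerate Gaussian, Frank and Gumbel copulas, and Clayton copulas with positive parameter. It needs no further assumption on the higher-dimensional laws.

Stationary ergodic Gaussian errors with positive variance have a continuous spectral measure, and hence nonsingular covariance matrices. They therefore satisfy the hypotheses of Theorem 2, and we obtain the following.

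**Corollary 1.** *For stationary ergodic Gaussian errors that are not i.i.d., there are a horizon and a forecast for which some feedback policy strictly beats every schedule.*

The model of [1] has no power limit. Adding one changes the answer, because a saturated battery must compare periods that are not adjacent.

**Theorem 5 (Power Limits).** *Fix $\bar u>0$ and impose $|u_t|\le\bar u$. Under Assumption 1, the minimizer of $\sum_tx_t^2$ is an optimal policy for all capacities, horizons, feasible end states and forecasts if and only if the errors are i.i.d.*

*Proof.* Sufficiency follows from the backward induction of [1]. Given any running peak, the expected final peak is a symmetric convex function of the remaining planned loads. The flattest continuation is therefore the best schedule, whatever the running peak. If it is an optimal policy from period $t+1$ on, then the decision in period $t$ is a choice among schedules, so it is optimal from period $t$ on.

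For necessity, take $s<t$ and any $x$ with $x_s=x_t=0$. Set
$$u_k=-\bar u\operatorname{sgn}(x_k),\quad \widehat d=x-u,\quad B>2T\bar u,\quad b_1=B/2,\quad b_{T+1}=b_1+\textstyle\sum_ku_k .$$
Every feasible $u'$ satisfies $\sum_kx_k(u'_k-u_k)\ge0$, so $u$ is flattest. Small transfers between $s$ and $t$ are feasible in both directions, and differentiating the cost gives $p_s(x)=p_t(x)$. By Lemma 2, every pair is fair.

Let $A\in\sigma(\epsilon_r:r\le0)$ have positive probability, and put $G(y)=\mathbb P(\epsilon_1\le y\mid A)$. For $n\ge2$,
$$\mathbb E\big[1_A\operatorname{sgn}(\epsilon_1-\epsilon_n)\,1\{\epsilon_1\vee\epsilon_n\le y\}\big]=0 .$$
Average over $n$. The empirical distribution functions converge uniformly to $F$ a.s., so
$$\int_{-\infty}^yF\,dG=\int_{-\infty}^yG\,dF\quad\text{for all }y.$$
Both functions are continuous, so $G/F$ is constant on $\{F>0\}$. Hence $G=F$, and $\epsilon_1$ is independent of the past. □

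## IV. Construction

We return to the battery without a power limit and prove the converse of Theorem 3. The construction redraws a hidden regime below the most recent error. It is a two-block Gibbs sampler, as in data augmentation [13].

Given an admissible $\Theta$, draw $Y$ from $\Theta$ and set $V=v(\Theta,Y)$, where
$$v(\theta,y)=\big(y,\ \theta(y\vee\cdot)\big).$$
Thus $V$ records the draw and the part of the regime above it.

**Algorithm 1.** Start with $\Theta_1$ distributed as $\Theta$. In each period:

1. Draw $\epsilon_t$ from $\Theta_t$.
2. Set $V_t=v(\Theta_t,\epsilon_t)$.
3. Draw $\Theta_{t+1}$ from the conditional law of $\Theta$ given $V=V_t$.

The chain $\Theta_1,V_1,\Theta_2,\dots$ alternates the two conditional laws of $(\Theta,V)$. It is therefore stationary and reversible, and extends to all $t\in\mathbb Z$. By construction,
$$\Theta_{t+1}=\Theta_t\quad\text{on }[\epsilon_t,\infty).\tag{8}$$

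**Theorem 6 (Realization).** *For every admissible $\Theta$, the errors of Algorithm 1 satisfy Assumption 1, are CE, and satisfy (7). Hence the laws arising in Theorem 3 are exactly the admissible ones.*

*Proof.* Given the chain up to $\Theta_t$, the error $\epsilon_t$ has the continuous law $\Theta_t$. So differences of errors have no atoms. The marginal is $F$, which has a finite first moment.

*Ergodicity.* Up to null sets, a shift-invariant event $A$ belongs to both the remote past and the remote future. By the Markov property, it is conditionally independent of itself given $\Theta_0$, and also given $V_0$. Thus $1_A=\phi(\Theta_0)=\psi(V_0)$ a.s. for some indicators $\phi,\psi$. For $w<y^*$ and almost every $\theta$,
$$\phi(\theta)=\frac1{1-\theta(w)}\int_{y>w}\psi(v(\theta,y))\,d\theta(y).$$
The right side is $\mathcal G_w$-measurable, so admissibility makes $\phi$ a.s. constant.

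*Fairness.* For bounded measurable $h(\theta,y,\theta')$, let $k(\theta,v)$ be the average of $h(\theta,y,\Theta)$ under the law of $\Theta$ given $V=v$, where $y$ is the first component of $v$. Then
$$\begin{aligned}
\mathbb E[h(\Theta_1,\epsilon_2,\Theta_3)1\{\epsilon_1<\epsilon_2\}]
&=\mathbb E\int_{y>\epsilon_1}k(\Theta_1,v(\Theta_2,y))\,d\Theta_2(y)\\
&=\mathbb E\int\Theta_1(y)\,k(\Theta_1,v(\Theta_1,y))\,d\Theta_1(y)\\
&=\mathbb E[\Theta_1(\epsilon_1)\,h(\Theta_1,\epsilon_1,\Theta_2)].
\end{aligned}$$
The second equality uses (8) to replace $\Theta_2$ by $\Theta_1$, and then integrates out $\epsilon_1$. By reversibility,
$$\mathbb E[h(\Theta_1,\epsilon_1,\Theta_3)1\{\epsilon_2<\epsilon_1\}]=\mathbb E[\Theta_2(\epsilon_1)\,h(\Theta_1,\epsilon_1,\Theta_2)].$$
The two results agree by (8). So both orders are equally likely given $(\Theta_1,\epsilon_1\vee\epsilon_2,\Theta_3)$. Given $(\Theta_1,\Theta_3)$, the other errors are independent of $(\epsilon_1,\epsilon_2)$. This proves fairness, and Theorem 1 gives CE.

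*Identification.* Let $y$ be nondecreasing. On the event $\{\epsilon_{1:k-1}\le y_{1:k-1}\}$, equation (8) gives $\Theta_k(y_k)=\Theta_1(y_k)$. Successive conditioning yields
$$\mathbb P(\epsilon_{1:n}\le y\mid\Theta_1)=\prod_k\Theta_1(y_k).$$
The random distribution function in Theorem 3 therefore has the same mixed moments, and hence the same law, as $\Theta$. □

## V. Examples

Let $\varphi$ be the standard normal density.

**Example 1 (Predictable errors, worthless feedback).** Choose $h$ with normal tail probability $\eta\in(0,1)$, and divide $(-\infty,h]$ into $N$ intervals of equal normal probability. Pick one interval $K$ uniformly. Let $\Theta$ have density $N\varphi$ on $K$, density $\varphi$ on $(h,\infty)$, and density zero elsewhere.

This $\Theta$ is deterministic above $h$ and is admissible. The errors of Algorithm 1 are standard normal. They stay in one interval until an error exceeds $h$, after which a new interval is drawn.

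Let $m_K$ be the conditional normal mean on $K$. By (7), the lag-one correlation is
$$\operatorname{Var}\int y\,d\Theta(y)=(1-\eta)^2\operatorname{Var}(m_K).$$
This tends to one as $N\to\infty$ through powers of two and then $\eta\to0$. The next error can thus be predicted with arbitrarily small mean squared error, yet no policy improves on flattening the original forecast. Informally, a higher regime can begin only after a spike, and that spike exceeds every ordinary error of either regime.

**Example 2 (Smoothness is not enough).** Let $\psi$ be a nonzero, odd, smooth function with compact support and $|\psi|\le1/2$. Let $\Theta$ have density $\varphi(1+\psi)$ or $\varphi(1-\psi)$, each with probability $1/2$. This $\Theta$ is admissible, and two consecutive errors have density
$$\varphi(y)\varphi(y')\big(1+\psi(y)\psi(y')\big).$$
The errors are CE and dependent, and their copula has a positive $C^\infty$ density. So analyticity cannot be weakened to smoothness in Theorem 4. Their conditional densities given the past lie between $\varphi/2$ and $3\varphi/2$, so they also satisfy the hypotheses of Theorem 2.

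## VI. Conclusion

Under Assumption 1, the certainty equivalence found in [1] holds exactly for fair errors. This class contains strongly dependent processes, and its mixing laws are exactly the admissible ones. It reduces to the i.i.d. class under an analytic lag-one copula or when batteries have a power limit.

Two limits should be noted. Formula (7) describes valley-shaped thresholds, and we do not claim that $\Theta$ determines the whole process. We also do not know whether Theorem 2 holds without its support and tail conditions.
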